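# Adversarial Reweighing under Sampling Error: Relating Empirical to Expected Loss with One Segment

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be checked against covariate shift by letting an adversary reweigh the training sample to maximize the loss. The main theorem of Wen, Yu & Greiner (2014) says that this empirical adversarial loss converges to its population value. The difficulty is that the admissible weights themselves depend on the sample. This paper proves the theorem from the law of large numbers and one line of inequalities, which shows that a single short segment meets both the empirical and the population strategy set. The proof has no lemmas, and it gives almost sure convergence with an explicit error bound. The published statement also admits a degenerate case, tacitly excluded by its proof, in which it can fail. We settle that case exactly, so the theorem is proved in every instance in which it is true.

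## 1. Introduction

A predictor fitted at one hospital may be used at another, where the mix of patients is different. Before deployment, one would like to know how much a plausible change of mix could hurt. Wen et al. (2014) measure this by the largest loss that an adversary can cause by reweighing the training instances. Their Theorem 5, which their appendix calls the main theorem, justifies computing this quantity from a finite sample.

The law of large numbers does not suffice by itself, because the weights must average to one *on the sample*. The empirical and population adversaries therefore maximize over different slices of a convex set. The original proof compares these slices through three lemmas. They involve concentration bounds, a family of parallel slices and two distance functions, one controlled by subsequences and the other by a finite cover.

Our first contribution is to replace all of this with one observation. Fix a segment of weight functions that runs from total mass below one to total mass above one, and shrink it towards a strategy of either adversary. If the shrinking ratio is a suitable multiple of the sampling error, the shrunken segment still contains a strategy of *each* adversary. The loss hardly varies on so short a segment, so the two maxima are close.

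Our second contribution is a correction. If every candidate weight function already has population mean one, the published statement can be false. This never happens for the hypercube that Wen et al. use in their algorithm. We give a necessary and sufficient condition for convergence when it does happen.

## 2. Related Work

The game and the theorem are due to Wen et al. (2014); see also Wen (2013). We know of no later proof of this particular theorem. Hu et al. (2018) obtain convergence rates for a related adversary, which reweighs groups under an $f$-divergence constraint.

Outside the degenerate case, the theorem can also be derived from general optimization theory. One route combines the maximum theorem (Berge, 1963) with results on convergence of intersections of convex sets (Rockafellar & Wets, 1998, Chapter 4), but those results contain the difficulty. Another uses strong duality and then bounds the multipliers of both problems. Perturbation bounds for optimal values are themselves well established (see, e.g., Freund & Ordóñez, 2005), and we claim no new stability principle.

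The closest argument is the error bound of Robinson (1975); see also Bertsekas (1999). From it we take the idea of restoring feasibility by mixing with a strictly feasible point. Applied to an equality constraint, that method chooses a point according to the sign of the violation and solves for a step length. It does so for each of the two problems, after checking that the sample problem retains a margin, and then converts distances into values. We instead fix the step in advance and move towards both points at once. One chain of inequalities then covers both signs, both directions of the comparison and the feasibility of the sample problem.

Lew et al. (2022) observe that sampled equality constraints can destroy consistency when a constraint qualification fails, and they restore it by relaxing the constraints. Our degenerate case is an instance of that phenomenon.

## 3. The Reweighing Game

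Let $(x_1,y_1),(x_2,y_2),\dots$ be i.i.d. The learner chooses $\theta\in\Theta$ and incurs the loss $\ell_\theta(x,y)=l(f_\theta(x),y)$. The adversary chooses $\alpha$ from a set $\mathcal A^S\subset\mathbb R^k$ and reweighs by

$$w_\alpha(x)=\sum_{j=1}^k\alpha_jk_j(x).$$

This linear form is the standing assumption of Wen et al. (their Eq. (4)) and the starting point of their proof. We assume throughout the hypotheses of their Theorem 5:

- $\mathcal A^S$ and $\Theta$ are closed, convex and bounded subsets of Euclidean spaces.
- $w_\alpha(x)$ and $\ell_\theta(x,y)$ are bounded, and are continuous in $\alpha$ and $\theta$.
- Some $\alpha_0$ in the relative interior of $\mathcal A^S$ satisfies $\mathbb E\,w_{\alpha_0}=1$.

For fixed $\theta$, define the total mass and the reweighed loss by

$$G_n(\alpha)=\frac1n\sum_{i=1}^n w_\alpha(x_i),\qquad H_n(\alpha)=\frac1n\sum_{i=1}^n w_\alpha(x_i)\,\ell_\theta(x_i,y_i),$$

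and let $G_\infty$ and $H_\infty$ be their expectations. All four functions are linear in $\alpha$. For $m\in\{n,\infty\}$, the strategy set and the adversarial loss are

$$\mathcal A_m=\{\alpha\in\mathcal A^S: G_m(\alpha)=1\},\qquad L_m(\theta)=\max_{\alpha\in\mathcal A_m}H_m(\alpha),$$

with $\max\emptyset=-\infty$. The published theorem asserts that $L_n(\theta)\to L_\infty(\theta)$ in probability for every $\theta$.

We measure the sampling error and the range of the loss by

$$\delta_n=\max_{\mathcal A^S}\,\max\{|G_n-G_\infty|,\ |H_n-H_\infty|\},\qquad D=\max_{\mathcal A^S}H_\infty-\min_{\mathcal A^S}H_\infty .$$

## 4. Relating Empirical to Expected Adversarial Loss

We state the results here and prove them in the appendices. The degenerate case needs a name.

**Definition 1 (Pre-normalized Adversary).** *The adversary is* pre-normalized *if $G_\infty(\alpha)=1$ for every $\alpha\in\mathcal A^S$.*

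A linear function cannot equal one at the origin or throughout an open set. So the adversary is never pre-normalized if $\mathcal A^S$ contains the origin or has an interior point, as the hypercube $[0,B]^k$ does.

**Theorem 2 (Main Theorem).** *Suppose the adversary is not pre-normalized. Then, for every $\theta\in\Theta$,*

$$L_n(\theta)\to L_\infty(\theta)$$

*almost surely, and hence in probability. Moreover, there is a constant $c>0$, independent of $\theta$ and of the sample, such that whenever $\delta_n\le c$, the set $\mathcal A_n$ is non-empty and*

$$|L_n(\theta)-L_\infty(\theta)|\le(1+D/c)\,\delta_n. \tag{1}$$

Theorem 2 covers everything that the original proof covers. In proving their Lemma 8, Wen et al. infer from the relative interior hypothesis that some $\alpha\in\mathcal A^S$ has $G_\infty(\alpha)>1$. That inference is valid exactly when the adversary is not pre-normalized. The next theorem decides all remaining instances of the published statement.

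**Theorem 3.** *Suppose the adversary is pre-normalized, and fix $\theta$. Then $L_n(\theta)\to L_\infty(\theta)$ in probability if and only if some maximizer $\alpha^*$ of $H_\infty$ on $\mathcal A^S$ has $w_{\alpha^*}(x)=1$ almost surely.*

For a pre-normalized adversary, then, the conclusion holds only when no shift is worse than the training distribution itself.

The test of Wen et al. evaluates $L_n$ at parameters fitted to the sample, which calls for uniformity in $\theta$. The bound (1) supplies it.

**Corollary 4.** *If the adversary is not pre-normalized, then $\sup_{\theta\in\Theta}|L_n(\theta)-L_\infty(\theta)|\to0$ almost surely.*

## 5. Studies on a Toy Problem

Three adversaries on one problem show the role of each hypothesis. Let $x$ be uniform on $\{1,2\}$, let $k_j$ be the indicator of $x=j$, and let $y=k_1(x)$. Use squared loss and constant predictors $f_\theta=\theta\in[0,1]$. At $\theta=0$ the loss is $k_1(x)$. Write $p_n$ for the fraction of sample points with $x=1$. In each case below, $L_\infty(0)=1$ and the constant weight comes from a relative interior point of $\mathcal A^S$.

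**(a) A square.** For $\mathcal A^S=[0,2]^2$ we have $L_n(0)=\min\{1,2p_n\}$ and $\delta_n=|2p_n-1|$. The error equals $\delta_n$ whenever $p_n\le1/2$, so the order of (1) cannot be improved.

**(b) Its diagonal.** The set $\mathcal A^S=\{\alpha\in[0,2]^2:\alpha_1+\alpha_2=2\}$ satisfies every published hypothesis, but it is pre-normalized. On it,

$$G_n(\alpha)-1=(2p_n-1)(\alpha_1-1).$$

For odd $n$ this forces $\mathcal A_n=\{(1,1)\}$, so $L_n(0)=p_n\to1/2\ne L_\infty(0)$. The published statement therefore fails here, although $\mathcal A_n$ is never empty.

**(c) A bent path.** Linearity cannot be weakened to continuity. For $\alpha\in[-1,3]$, put $w_\alpha=\alpha^+k_1+(2-|\alpha|)^+k_2$, where $s^+=\max\{s,0\}$. Then $\mathcal A_\infty=[0,2]$, and $G_\infty$ takes values on both sides of one. Yet $p_n>1/2$ gives $\mathcal A_n=\{1\}$ and $L_n(0)=p_n$, and this event has probability $1/2$ for every odd $n$.

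## 6. Conclusions

The empirical adversarial loss converges because every strategy of either adversary lies near a short segment that meets both strategy sets. This fact replaces the three lemmas of the original proof, and it yields an error bound from which uniformity over the model class follows. The only exceptions are pre-normalized adversaries. A user who specifies shifts as mixtures of already normalized groups should therefore leave the adversary room to rescale its weights.

## Appendix A

### Proof of Theorem 2

*The error vanishes.* Choose $e_1,\dots,e_r\in\mathcal A^S$ forming a basis of the linear span of $\mathcal A^S$. By the strong law of large numbers, the linear functions $G_n-G_\infty$ and $H_n-H_\infty$ tend to zero almost surely at each $e_j$. Points of $\mathcal A^S$ have bounded coordinates in this basis, so $\delta_n\to0$ almost surely. It remains to prove (1).

*Two fixed points.* Take $\beta\in\mathcal A^S$ with $G_\infty(\beta)\neq1$. Since $\alpha_0$ is a relative interior point, both points $\alpha_0\pm s(\beta-\alpha_0)$ lie in $\mathcal A^S$ for some $s>0$. Name them $a$ and $b$ so that

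$$G_\infty(a)=1-c,\qquad G_\infty(b)=1+c,\qquad c>0.$$

*One segment.* Suppose $t=\delta_n/c\le1$, and take any $\alpha\in\mathcal A_n\cup\mathcal A_\infty$. For both $m=n$ and $m=\infty$, the values of $G_m$ at $\alpha,a,b$ are within $\delta_n$ of $1,\ 1-c,\ 1+c$ respectively. Hence

$$G_m\big((1-t)\alpha+ta\big)\ \le\ 1-tc+\delta_n\ =\ 1\ =\ 1+tc-\delta_n\ \le\ G_m\big((1-t)\alpha+tb\big).$$

So the segment $\{(1-t)\alpha+t\gamma:\gamma\in[a,b]\}\subset\mathcal A^S$ meets both $\mathcal A_n$ and $\mathcal A_\infty$. Taking $\alpha=\alpha_0$ shows that $\mathcal A_n\neq\emptyset$.

On this segment, $H_\infty$ differs from $H_\infty(\alpha)$ by $t\,|H_\infty(\gamma)-H_\infty(\alpha)|\le tD$. Since $\alpha$ was any point of either set, the maxima of $H_\infty$ over $\mathcal A_n$ and over $\mathcal A_\infty$ differ by at most $tD$. Replacing $H_\infty$ by $H_n$ changes the first maximum by at most $\delta_n$. This gives (1). $\square$

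## Appendix B

This appendix treats the degenerate case and the uniform version. Neither is used in the proof above.

### Proof of Theorem 3

The argument that $\delta_n\to0$ almost surely applies unchanged. Since $\mathcal A_\infty=\mathcal A^S$, we have $L_n\le L_\infty+\delta_n$. If a maximizer $\alpha^*$ has $w_{\alpha^*}=1$ almost surely, then almost surely it belongs to every $\mathcal A_n$. Thus $L_n\ge L_\infty-\delta_n$, and convergence follows.

Now suppose that there is no such maximizer. Write points of $\mathcal A^S$ in the basis $e_1,\dots,e_r$. Their coordinates sum to one, because $G_\infty=1$ on $\mathcal A^S$. Therefore

$$w_\alpha(x)-1=u(x)^T\alpha,\qquad\text{where } u_j(x)=w_{e_j}(x)-1.$$

The vector $u(x)$ is bounded and has mean zero. Let $\Sigma$ be its covariance matrix, so that $\alpha^T\Sigma\alpha=\mathbb E(w_\alpha-1)^2$.

The compact set $\{\alpha\in\mathcal A^S:\alpha^T\Sigma\alpha=0\}$ contains no maximizer of $H_\infty$. For some $\epsilon>0$, it is therefore disjoint from the non-empty compact convex set

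$$C=\{\alpha\in\mathcal A^S:H_\infty(\alpha)\ge L_\infty-\epsilon\}.$$

Let $\beta$ minimize $\alpha^T\Sigma\alpha$ on $C$. First-order optimality gives $(\Sigma\beta)^T\alpha\ge\beta^T\Sigma\beta>0$ for all $\alpha\in C$. So the open set

$$U=\{z\in\mathbb R^r:\min_{\alpha\in C}z^T\alpha>0\}$$

contains $\Sigma\beta$. The support of the Gaussian law $\mathcal N(0,\Sigma)$ is the range of $\Sigma$, so this law gives $U$ positive probability.

By the central limit theorem, $Z_n=n^{-1/2}\sum_{i=1}^n u(x_i)$ converges in distribution to $\mathcal N(0,\Sigma)$. As $U$ is open, $\liminf_n\Pr(Z_n\in U)>0$. When $Z_n\in U$, every $\alpha\in C$ has

$$G_n(\alpha)-1=n^{-1/2}Z_n^T\alpha>0.$$

On this event $\mathcal A_n$ misses $C$, so $L_n\le L_\infty-\epsilon+\delta_n$. Since $\delta_n\to0$, convergence in probability fails. $\square$

### Proof of Corollary 4

We use the uniform law of large numbers (Jennrich, 1969, Theorem 2). It applies to a function $\varphi(z,\theta)$ that is measurable in $z$, continuous in $\theta$ on a compact Euclidean set, and bounded in absolute value by an integrable function of $z$. It states that the i.i.d. sample means of $\varphi$ converge to their expectations uniformly in $\theta$, almost surely.

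Apply it to $w_{e_j}\ell_\theta$ for $j=1,\dots,r$. The first step of the proof of Theorem 2 then gives $\sup_\theta\delta_n\to0$ almost surely. The constant $c$ does not depend on $\theta$, and $D$ is bounded uniformly in $\theta$ because the weights and the loss are bounded. Taking the supremum over $\theta$ in (1) completes the proof. $\square$
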